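# Non-Euclidean Subspace Embeddings Under Nonlinear Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f(Z)$ be the image of a $k$-dimensional subspace $Z\subseteq\mathbb R^n$ under an entrywise activation function $f$. In every $\ell_p$ norm with $p<\infty$, the subspace itself can be compressed to a dimension independent of $n$. In $\ell_2$, applying a common activation function costs only a logarithmic factor. We ask what it costs in the other norms.

We show that the cost is polynomial in $n$ for every finite $p\ne2$, and we find the exponent in $\ell_1$. For the Sigmoid, Tanh and Gaussian nonlinearities and each fixed $k\ge3$, the optimal exponent of $n$ for linear embeddings of constant distortion is exactly $1-\frac1{k-1}$. The upper bound uses a single matrix that serves all monotone nonlinearities at once. Nonlinear maps cannot restore a logarithmic bound either. For the Sigmoid and Tanh, already at $k=3$, any embedding into $\ell_1$ with distortion $D$ can require $n^{\Omega(1/(D^2\log\log n))}$ dimensions. The hard instance is the crossing metric of an arrangement of lines in the plane.

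As an application, we show that $1-\frac1{k-1}$ is also the optimal exponent for the number of measurements in uniform $\ell_1/\ell_1$ compressed sensing from a two-layer Sigmoid or Tanh generative model.

## 1 Introduction

Sketching algorithms replace high-dimensional vectors by short ones with nearly the same geometry. For linear models this can be done in many norms, and the $\ell_1$ norm is of particular interest because of its role in robust regression and sparse recovery. For the output sets of neural networks, the theory has been developed mainly in the Euclidean norm. We study how much of it extends to other norms.

### 1.1 Low-Distortion Embeddings

**Definition 1 (Low-Distortion Embedding).** Let $S\subseteq\mathbb R^n$, let $1\le p<\infty$, and let $X$ be a normed space. A map $F:S\to X$ is a *$D$-embedding* of $(S,\ell_p)$ if, for all $y,y'\in S$,
$$\tfrac1D\|y-y'\|_p\le\|F(y)-F(y')\|_X\le\|y-y'\|_p .$$
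It is *linear* if it is the restriction of a linear map on $\mathbb R^n$.

We preserve distances because these are what signal recovery needs. Preserving only the $\ell_1$ norms of nonnegative vectors is trivial, since one can sum the coordinates.

A $k$-dimensional subspace has a linear $2$-embedding into $\ell_p^m$ with $m$ polynomial in $k$ [5], and $m=O(k\log k)$ suffices for $p=1$ [23]. These maps depend on the subspace. We allow such dependence throughout.

### 1.2 Subspaces Under Nonlinear Transformations

Following Gajjar and Musco [12], we consider
$$f(Z)=\{f(x):x\in Z\},$$
where $Z\subseteq\mathbb R^n$ is a $k$-dimensional subspace and $f:\mathbb R\to\mathbb R$ acts on each coordinate. This is the range of a two-layer network $v\mapsto f(Wv)$ with $k$ inputs and $n$ outputs.

For the ReLU, a Gaussian matrix with $O(k\log n)$ rows preserves Euclidean distances in $f(Z)$ up to a constant factor [4]. For the Sigmoid, Tanh, SoftPlus and many other smooth functions, $O(k\log(n/\epsilon))$ rows do so with an additional additive error $\epsilon$ [12]. Thus changing the norm is cheap, and so is adding a nonlinearity. Our question is whether one can do both:

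*How many dimensions are needed to embed $(f(Z),\ell_p)$ when $p\neq2$?*

### 1.3 Our Contributions

Table 1 summarizes the results. We start with an upper bound in $\ell_1$, which needs no smoothness or growth condition on $f$.

**Theorem 1 (Linear Embedding in $\ell_1$).** Let $k=d+1\ge3$, let $L\ge1$ be an integer, let $\epsilon\in(0,1]$, and put
$$\gamma_L=\frac{1-1/d}{1-d^{-L}} .$$
For every $k$-dimensional $Z\subseteq\mathbb R^n$ there is $\Pi\in\mathbb R^{m\times n}$ with
$$m\le C_k^{\,L}\,\epsilon^{-2}\,n^{\gamma_L}\log n$$
that is a $(1+\epsilon)L$-embedding of $(f(Z),\ell_1)$ into $\ell_1^m$ for every $f(t)$ that is a monotone function of $t$ or of $|t|$. Moreover, $\|\Pi y\|_1\le\|y\|_1$ for all $y\in\mathbb R^n$. The constant $C_k$ depends only on $k$.

For fixed $k$ and $\epsilon$, taking $L=2$ gives distortion $2+2\epsilon$ in dimension $O(n^{1-1/k}\log n)$. Taking $L=\lceil\log_2\ln n\rceil$ gives distortion $O(\log\log n)$ in dimension $n^{1-1/(k-1)}\operatorname{polylog}n$.

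The lower bounds apply to the Gaussian $e^{-t^2}$ and to two classes of functions.

- A *soft step* is a continuous, nondecreasing, bounded, nonconstant function. It is *fast* if it approaches its limits at $\pm\infty$ at an exponential rate.
- A *rectifier* satisfies $f(\lambda t)/\lambda\to t_+=\max(t,0)$ as $\lambda\to\infty$, for every $t$.

**Theorem 2 (Lower Bound for Linear Maps).** Fix $d\ge2$ and $1\le p<\infty$ with $p\ne2$. Suppose that one of the following holds:

(a) $k=d+1$, and $f$ is a fast soft step or the Gaussian. If $p>1$, any soft step is allowed.

(b) $k=\binom{d+2}2$, and $f$ is a soft step or a rectifier.

Then for all large $n$ there is a $k$-dimensional $Z\subseteq\mathbb R^n$ such that every linear $D$-embedding of $(f(Z),\ell_p)$ into $\ell_p^m$ has
$$m\ge c\,n^{1-1/d}/D^{C},$$
where $c,C>0$ depend only on $f,d,p$. For $p=1$ one can take $C=d+1$, and the target may be any $m$-dimensional normed space.

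For fast soft steps and the Gaussian, the two theorems determine the exponent in $\ell_1$. Dimension $O(n^\gamma)$ is achievable with constant distortion if $\gamma>1-\frac1{k-1}$. It is not achievable even with distortion $n^{o(1)}$ if $\gamma<1-\frac1{k-1}$.

Our last main result places no restriction on the map.

**Theorem 3 (Lower Bound for Arbitrary Maps).** There is an absolute constant $c>0$ such that for all large $n$ there is a $3$-dimensional $Z\subseteq\mathbb R^n$ with the following property. For every soft step $f$, every $D$-embedding of $(f(Z),\ell_1)$ into $\ell_1^m$ has
$$m\ge\tfrac13\,n^{c/(D^2\log\log n)} .$$

The proof gives this bound for the cells of an arrangement of at most $n$ lines in the plane, where the distance between two cells is the number of lines separating them. These cells form a subset of the Hamming cube with $O(n^2)$ points and VC dimension at most two.

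| Nonlinearity | Norm | Maps | Dimension | Reference |
|---|---|---|---|---|
| Identity | $\ell_1$ | linear | $O(k\log k)$ | [23] |
| ReLU | $\ell_2$ | linear | $O(k\log n)$ | [4] |
| Sigmoid, Tanh, etc., additive error $\epsilon$ | $\ell_2$ | linear | $O(k\log(n/\epsilon))$ | [12] |
| Monotone, Gaussian | $\ell_1$ | linear | $O(n^{1-1/(k-1)+\eta})$, any $\eta>0$ | Thm. 1 |
| Sigmoid, Tanh, Gaussian | $\ell_p$, $p\ne2$ | linear | $\Omega(n^{1-1/(k-1)})$ | Thm. 2(a) |
| ReLU, SoftPlus, ELU, $k\ge6$ | $\ell_p$, $p\ne2$ | linear | $n^{1-O(1/\sqrt k)}$ needed | Thm. 2(b) |
| Soft steps, $k=3$ | $\ell_1$ | arbitrary | $n^{\Omega(1/\log\log n)}$ | Thm. 3 |

*Table 1: Dimensions for preserving distances in $f(Z)$ with constant distortion. In the last four rows $k$ is fixed.*

### 1.4 Applications

A basic result of sparse recovery is that one matrix with $O(k\log(n/k))$ rows recovers every vector, with $\ell_1$ error proportional to its $\ell_1$ distance from the $k$-sparse vectors [11, 3]. In Section 5 we replace the sparse vectors by the range of a two-layer generative model. The same guarantee then needs polynomially many measurements, and we determine the exponent for the Sigmoid, Tanh and Gaussian.

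### 1.5 Related Work

The Euclidean results of [4, 12] were recently extended by Scott, Plan and Yılmaz [22]. They remove the additive error for Sigmoid outputs when one of the two points is away from saturation. The lower bounds of Liu and Scarlett [18] for generative compressed sensing also concern Euclidean error. We know of no earlier nontrivial bounds for relative error embeddings of distances in $f(Z)$ when $p\ne2$ and $k$ is fixed.

For general finite sets, linear dimension reduction was ruled out by Charikar and Sahai [9] in $\ell_1$, and by Lee, Mendel and Naor [16] for the other $p\neq2$. The method compares coordinate vectors with an isotropic family of dense vectors. We use the same comparison, but must find the dense vectors in a family with boundedly many parameters. For this we use the Fourier method of discrepancy theory [2].

Brinkman and Charikar [7] proved an $n^{\Omega(1/D^2)}$ lower bound for arbitrary maps on general $n$-point subsets of $\ell_1$. See [17, 21] for other proofs and [16] for a doubling example. Their diamond graph, in its standard representation in the Hamming cube, has VC dimension $\Omega(\log n)$. That set therefore cannot arise by thresholding a subspace of bounded dimension. Our proof of Theorem 3 uses the uniform convexity argument of Lee and Naor [17], in a form close to Ostrovskii's thick families of geodesics [20]. The new step is to realize such a family with few straight lines. Har-Peled and Indyk [13] gave embeddings of crossing metrics that work at a single distance scale.

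The exponent $1-1/d$ is familiar from range searching [10, 19]. Theorem 1 combines Matoušek's partition trees [19] with hashing of the kind used for membership queries [8] and sparse recovery [3]. In communication complexity, simplicial partitions give protocols for halfspaces with small average error [15], and matrices of sign rank three can have polynomially small discrepancy [14].

## 2 Linear Embeddings in $\ell_1$

For monotone $f$, the signs of $f(x)-f(x')$ are governed by those of $x-x'\in Z$. Summing coordinates of equal sign loses no $\ell_1$ mass. We therefore seek a fixed collection of coordinate sets such that every sign pattern of $Z$ breaks into few of them.

Say that $z$ *cuts* $I\subseteq[n]$ if $z$ has both a strictly positive and a strictly negative entry in $I$. We use the following theorem.

**Partition Theorem (Matoušek [19]).** Let $d\ge2$, let $P\subset\mathbb R^d$ be finite, and let $2\le s<|P|$ be an integer. Then $P$ can be partitioned into classes with sizes in $[s,2s)$, each contained in a relatively open simplex, so that every hyperplane crosses at most $c_d(|P|/s)^{1-1/d}$ of the simplices. Here crossing means meeting without containing.

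**Lemma 1.** Let $\dim Z=d+1\ge3$. There is $C=C(d)\ge1$ such that, for every real $r\ge1$, every $I\subseteq[n]$ can be partitioned into at most $Cr$ classes of size at most $\max(1,|I|/r)$, of which each $z\in Z$ cuts at most $Cr^{1-1/d}$.

*Proof.* If $|I|<4r$, use singletons. Otherwise put $s=\lfloor|I|/(2r)\rfloor$, so that $s\ge2$ and $|I|/s\le4r$.

Write $Z=\{Wv:v\in\mathbb R^{d+1}\}$, and choose one $v$ for each sign pattern of $Wv$. A small perturbation of $W$ preserves all nonzero signs in these finitely many vectors, so every set they cut remains cut. We may therefore assume that row $i$ of $W$ is $\rho_i(p_i,1)$, where $\rho_i\ne0$ and the points $p_i\in\mathbb R^d$ are distinct.

Split $I$ into two parts according to the sign of $\rho_i$. Keep a part of size at most $s$ as one class, and apply the Partition Theorem to the points of a larger part. This gives at most $2+4r$ classes, each of size less than $2s\le|I|/r$.

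If $Wv$ cuts a class produced by the theorem, the hyperplane $\{p:\langle v,(p,1)\rangle=0\}$ strictly separates two of its points and so crosses its simplex. Hence at most $2+2c_d(4r)^{1-1/d}$ classes are cut. ∎

**Lemma 2.** There are partitions $\mathcal P_1,\dots,\mathcal P_L$ of $[n]$ with the following property. For all $z,z'\in Z$, the set $[n]$ is the disjoint union of a list $\mathcal L(z,z')$ of at most $M=2LC^Ln^{\gamma_L}$ of their classes, none of which is cut by $z$ or $z'$. At most $(2n+1)^{2k}$ different lists occur.

*Proof.* Put $s=n^{\gamma_L}$ and $r_j=s^{1/d^{j-1}}$. Then $r_1\cdots r_L=n$ and $r_j^{1-1/d}=r_j/r_{j+1}$. Start with $\mathcal P_0=\{[n]\}$, and obtain $\mathcal P_j$ by applying Lemma 1 with parameter $r_j$ to each class of $\mathcal P_{j-1}$. The classes of $\mathcal P_L$ are singletons.

The parent of a cut class is cut. By induction, a vector $z\in Z$ cuts at most
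$$C^{j-1}(r_1\cdots r_{j-1})^{1-1/d}=C^{j-1}s/r_j$$
classes of $\mathcal P_{j-1}$.

For each coordinate, select its class at the first level $j\ge1$ at which neither $z$ nor $z'$ cuts it. Since the partitions are nested, the selected classes partition $[n]$. At most $Cs$ are selected at level $1$. A class selected at level $j\ge2$ has a cut parent, so there are at most $2C^{j-1}(s/r_j)\cdot Cr_j=2C^js$ of these.

The list depends only on the sign patterns of $z$ and $z'$. An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most $\sum_{i\le k}2^i\binom ni\le(2n+1)^k$ faces, which bounds the number of patterns. ∎

We now hash the classes into about $M$ buckets.

*Proof of Theorem 1.* Regard classes at different levels as distinct objects. There are at most $Ln$ of them, and each coordinate lies in exactly $L$. Put $\eta=\epsilon/(4L)$ and $B=\lceil M/\eta\rceil$. Let $g_1,\dots,g_T$ be independent, uniformly random functions from the classes to $[B]$. Define
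$$(\Pi y)_{t,b}=\frac1{LT}\sum_{A:\,g_t(A)=b}\ \sum_{i\in A}y_i,\qquad t\in[T],\ b\in[B].$$
Each column of $\Pi$ is nonnegative and sums to one. Thus $\|\Pi y\|_1\le\|y\|_1$ for all $y$.

For a list $\mathcal L$ and a class $A$, call $t$ *bad* if $g_t(A)=g_t(A')$ for some $A'\in\mathcal L\setminus\{A\}$. This has probability at most $\eta$. By the Chernoff bound, more than $2\eta T$ indices are bad with probability at most $e^{-\eta T/3}$. For some $T=O(\eta^{-1}k\log(Ln))$, a union bound lets us fix the $g_t$ so that every pair $(\mathcal L,A)$ has at most $2\eta T$ bad indices. Then $m=TB$ satisfies the stated bound.

Let $y=f(x)-f(x')$ with $x,x'\in Z$, and take $\mathcal L=\mathcal L(x-x',x+x')$. No member of $\mathcal L$ is cut by $y$. This is immediate if $f$ is monotone. If $f$ is monotone in $|t|$, it follows from $x_i^2-x_i'^2=(x_i-x_i')(x_i+x_i')$.

For $A\in\mathcal L$, choose $\sigma_A\in\{\pm1\}$ with $\sigma_Ay_i=|y_i|$ on $A$. Put $\sigma_A=0$ for all other classes. Set $\xi_{t,b}=\sigma_A$ if $A$ is the unique member of $\mathcal L$ with $g_t(A)=b$, and $\xi_{t,b}=0$ if there is no such unique member.

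For every class $A$, the number $\xi_{t,g_t(A)}$ equals $\sigma_A$ unless $t$ is bad, in which case they differ by at most one. Hence
$$\Big|(\Pi^{\mathsf T}\xi)_i-\frac1L\sum_{A\ni i}\sigma_A\Big|\le2\eta\qquad\text{for all }i.$$
Since $\mathcal L$ partitions $[n]$ and $\|\xi\|_\infty\le1$,
$$\|\Pi y\|_1\ge\langle\Pi^{\mathsf T}\xi,y\rangle\ge\Big(\frac1L-2\eta\Big)\|y\|_1\ge\frac{\|y\|_1}{(1+\epsilon)L}.\qquad∎$$

## 3 Lower Bounds for Linear Embeddings

We next prove Theorem 2. We index the coordinates by a grid and show that a linear embedding must preserve both single coordinates and vectors concentrated near hyperplanes. Once their low frequencies are removed, the latter vectors are spread over too many directions to survive a map of small rank.

In this section, $\lesssim$ hides constants depending only on $f,d,p$. Let
$$q=\lfloor n^{1/d}\rfloor,\qquad P=\{1,\dots,q\}^d,\qquad N=q^d.$$
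Let $Z\subseteq\mathbb R^P$ consist of the polynomials of degree at most one in case (a), and at most two in case (b). It has dimension $k$ when $q\ge3$. To obtain a subspace of $\mathbb R^n$, append zero coordinates. These cancel in all differences, so we ignore them.

Let $K$ be the closure of $\{\lambda(y-y'):\lambda\in\mathbb R,\ y,y'\in f(Z)\}$. By homogeneity and continuity, a linear $D$-embedding $\Pi$ satisfies
$$\|y\|_p/D\le\|\Pi y\|\le\|y\|_p\qquad\text{for all }y\in K.\tag{1}$$

For $\varphi:\mathbb R\to\mathbb R$, a unit vector $u\in\mathbb R^d$ and $t\in\mathbb R$, define $\varphi_{u,t}\in\mathbb R^P$ by
$$\varphi_{u,t}(w)=\varphi(\langle u,w\rangle-t).$$
Write $\varphi^\lambda(t)=\lambda^{-1}\varphi(t/\lambda)$ for $\lambda>0$. A *profile* is a function of bounded variation that decays exponentially and is not almost everywhere zero.

**Lemma 3.** The set $K$ contains every coordinate vector $e_w$. There is also a profile $\psi$ with $\psi^\lambda_{u,t}\in K$ for all $\lambda,u,t$, such that $\int\psi=0$ if $p=1$ and $\int\psi=1$ if $p>1$.

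*Proof.* For the second claim it suffices to show that $\psi(z)\in K$ for every affine function $z$ on $P$.

*Soft steps.* An affine change in the values of $f$ leaves $K$ unchanged, so assume its limits are $0$ and $1$. For $z\in Z$ and small enough $\delta>0$,
$$f(\lambda(z-\delta))\longrightarrow\mathbf 1[z>0]\qquad\text{as }\lambda\to\infty.\tag{2}$$
Take a linear function that is injective on $P$. Differences of its consecutive thresholds give all the $e_w$.

For $p>1$, take $\psi=\mathbf 1_{(0,1]}$, which is a difference of two thresholds. For $p=1$ in case (a), take $\psi(t)=\mathbf 1[t>\mu]-f(t)$, choosing $\mu$ so that $\int\psi=0$. This is a profile because $f$ is fast, monotone and continuous. For $p=1$ in case (b), apply (2) to quadratics and take
$$\psi(t)=\mathbf 1[1-t^2>0]-\mathbf 1[1-(t-2)^2>0].$$

*The Gaussian.* Here $f(\lambda z)\to\mathbf 1[z=0]$, so the closure of $f(Z)$ contains $0$ and all the $e_w$. Take $\psi=f/\sqrt\pi$ if $p>1$, and $\psi(t)=f(t)-f(t-1)$ if $p=1$.

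*Rectifiers.* Here $z_+-z'_+\in K$ for all $z,z'\in Z$. In particular, $e_w=(1-\|\cdot-w\|_2^2)_+\in K$. With $b(t)=(1-t^2)_+$, take $\psi=\frac34b$ if $p>1$, and $\psi(t)=b(t)-b(t-2)$ if $p=1$. ∎

Let $\nu$ be the product of the uniform probability measure on $u\in S^{d-1}$ and Lebesgue measure on $t\in\mathbb R$. Write $\hat\varphi(\rho)=\int\varphi(t)e^{-2\pi i\rho t}dt$, and for $a\in\mathbb R^P$ write $\hat a(\xi)=\sum_wa_we^{-2\pi i\langle\xi,w\rangle}$.

**Lemma 4.** For real $\varphi\in L_1\cap L_2$ and $a\in\mathbb R^P$,
$$\int\langle a,\varphi_{u,t}\rangle^2\,d\nu=\frac2{|S^{d-1}|}\int_{\mathbb R^d}|\hat a(\xi)|^2\,\frac{|\hat\varphi(|\xi|)|^2}{|\xi|^{d-1}}\,d\xi.\tag{3}$$
Suppose in addition that, for some $R\ge1$,
$$|\hat\varphi(\rho)|\lesssim\min\{(R|\rho|)^d,\ 1,\ 1/|\rho|\}.\tag{4}$$
Then every matrix $A$ with columns indexed by $P$ satisfies $\int\|A\varphi_{u,t}\|_2^2\,d\nu\lesssim R^{d-1}\|A\|_F^2$.

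*Proof.* The Fourier transform of $t\mapsto\langle a,\varphi_{u,t}\rangle$ is $\hat a(\rho u)\hat\varphi(-\rho)$. Plancherel's theorem and polar coordinates give (3).

Under (4), the weight $|\hat\varphi(|\xi|)|^2|\xi|^{1-d}$ is $\lesssim R^{d-1}$ for $|\xi|\le1$ and $\lesssim|\xi|^{-d-1}$ for $|\xi|\ge1$. The integral of $|\hat a|^2$ over each unit lattice cube is $\|a\|_2^2$. Sum over the cubes, and then over the rows $a$ of $A$. ∎

*Proof of Theorem 2.* Let $\Omega=S^{d-1}\times[-2\sqrt d\,q,\,2\sqrt d\,q]$, so that $\nu(\Omega)\lesssim q$. Define the seminorm
$$J(\varphi)=\Big(\frac1N\int_\Omega\|\Pi\varphi_{u,t}\|^p\,d\nu\Big)^{1/p}.$$
Since $|\langle u,w\rangle|\le\sqrt d\,q$ on $P$,
$$\int\|\varphi_{u,t}\|_p^p\,d\nu=N\|\varphi\|_{L_p}^p,\qquad\int_{\Omega^c}\|\varphi_{u,t}\|_p^p\,d\nu\le N\int_{|t|>\sqrt dq}|\varphi|^p.\tag{5}$$
Let $\psi$ be the profile from Lemma 3. For large $q$, (1) and (5) give
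$$J(\psi)\gtrsim1/D,\qquad J(\psi^\lambda)\lesssim\lambda^{1/p-1}.\tag{6}$$
Because $\psi$ is a profile, $|\hat\psi(\rho)|\lesssim\min(1,1/|\rho|)$ and each derivative of $\hat\psi$ is bounded. Finally, $N/q\gtrsim n^{1-1/d}$, so it suffices to bound $mq/N$ from below.

**Case 1: $p=1$.** By (1), $\|\Pi e_w\|\le1$ for all $w$. Hence $\|\Pi y\|\le\|y\|_1$ for every $y\in\mathbb R^P$.

Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$, and put $\varphi=\psi-\psi*\kappa^R$. Then $\hat\varphi(\rho)=\hat\psi(\rho)(1-\hat\kappa(R\rho))$ satisfies (4). Since $\int\psi=0$, the primitive $\Psi(t)=\int_{-\infty}^t\psi$ decays exponentially. Therefore
$$J(\psi-\varphi)\le\|\psi*\kappa^R\|_{L_1}=\|\Psi*(\kappa^R)'\|_{L_1}\lesssim1/R.$$
Choose $R$ to be a large constant times $D$. By (6), $J(\varphi)\gtrsim1/D$.

Let $Q$ be the orthogonal projection onto $(\ker\Pi)^\perp$. Then $\|Q\|_F^2\le m$, and for any target norm,
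$$\|\Pi y\|=\|\Pi Qy\|\le\|Qy\|_1\le\sqrt N\,\|Qy\|_2.\tag{7}$$
By Cauchy–Schwarz and Lemma 4,
$$\frac1D\lesssim J(\varphi)\le\frac1{\sqrt N}\int_\Omega\|Q\varphi_{u,t}\|_2\,d\nu\lesssim\Big(\frac{qR^{d-1}m}N\Big)^{1/2}.$$
Thus $mq/N\gtrsim D^{-(d+1)}$.

**Case 2: $1<p<2$.** For $R\ge1$, Lagrange interpolation gives coefficients $|c_j|\lesssim1$ such that $g(1/R)=\sum_{j=1}^dc_jg(j)$ for every polynomial $g$ of degree less than $d$. Put
$$\varphi=\psi-\sum_{j=1}^dc_j\psi^{jR},\qquad\text{so that}\qquad\hat\varphi(\rho)=\hat\psi(\rho)-\sum_{j=1}^dc_j\hat\psi(jR\rho).$$
The Taylor terms of degree less than $d$ cancel, so (4) holds. By (6), $J(\psi-\varphi)\lesssim R^{1/p-1}$. Taking $R$ to be a large constant times $D^{p/(p-1)}$ gives $J(\varphi)\gtrsim1/D$.

We have $\|\Pi e_w\|_2\le\|\Pi e_w\|_p\le1$, so $\|\Pi\|_F^2\le N$. Hölder's inequality on $\Omega\times[m]$ and Lemma 4 yield
$$\frac{N^{1/p}}D\lesssim N^{1/p}J(\varphi)\lesssim(mq)^{1/p-1/2}(R^{d-1}N)^{1/2}.$$
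Hence $(mq/N)^{1/p-1/2}\gtrsim D^{-1}R^{-(d-1)/2}$, as required.

**Case 3: $p>2$.** Since $\hat\psi(0)=1$, we can fix $\lambda>0$ such that $|\hat\psi(\lambda\rho)|\ge\frac12$ for $|\rho|\le\sqrt d$. Put $\varphi=\psi^\lambda$. The weight in (3) is then $\gtrsim1$ on $[-\frac12,\frac12]^d$, so
$$\int\langle a,\varphi_{u,t}\rangle^2d\nu\gtrsim\|a\|_2^2.$$
By Cauchy–Schwarz and (5) with exponent $2$, the contribution of $\Omega^c$ is at most $\|a\|_2^2\,N\int_{|t|>\sqrt dq}\varphi^2$. This is negligible for large $q$ because $\varphi$ decays exponentially.

Now $\|\Pi e_w\|_2\ge\|\Pi e_w\|_p\ge1/D$. Summing over the rows of $\Pi$ and applying Hölder's inequality gives
$$\frac{\sqrt N}D\le\|\Pi\|_F\lesssim\Big(\int_\Omega\|\Pi\varphi_{u,t}\|_2^2\,d\nu\Big)^{1/2}\lesssim(mq)^{1/2-1/p}N^{1/p}J(\varphi).$$
Since $J(\varphi)\lesssim1$ by (6), we get $(mq/N)^{1/2-1/p}\gtrsim1/D$. ∎

**Remark (Oblivious maps).** The matrix in Theorem 1 must depend on $Z$. Let $f$ be a soft step and $Z=\operatorname{span}(\mathbf 1,g)$, with $g$ standard Gaussian in $\mathbb R^n$. By (2), $K$ almost surely contains every $e_i$ and the uniform sign vector $\operatorname{sign}(g)$. If a fixed $\Pi$ is a $D$-embedding of $(f(Z),\ell_1)$ with probability at least $\frac12$, then (7) gives
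$$n/(2D)\le\mathbb E\|\Pi\operatorname{sign}(g)\|\le\sqrt{nm}.$$
By averaging, a random map chosen independently of $Z$ needs $m\ge n/(4D^2)$. This is essentially the argument of [9].

### 3.1 Example Nonlinearities

Theorem 1 applies to every function below.

**Sigmoid, Tanh and SQNL.** The Sigmoid satisfies $f(-t)=1-f(t)\le e^{-t}$, and Tanh is an affine rescaling of it. The square nonlinearity SQNL is constant on each side of $[-2,2]$. All three are fast soft steps, so their $\ell_1$ exponent is $1-\frac1{k-1}$.

**Gaussian.** This is monotone in $|t|$ and is covered by Theorem 2(a). It has the same exponent.

**ArcTan and SoftSign.** These are soft steps that approach their limits at rate $1/|t|$. Theorem 2(a) applies for $p\ne1,2$, and Theorem 2(b) applies for $p=1$.

**ReLU, SoftPlus and ELU.** Each is within $1$ of $t_+$ and hence is a rectifier. Already for $k=6$, linear embeddings of constant distortion need $\Omega(\sqrt n)$ dimensions.

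## 4 Lower Bounds for Arbitrary Embeddings

We now prove Theorem 3. Consider a path in the Hamming cube that is about to flip two equally large groups of coordinates. If it can flip them in either order, an embedding must bend at least one of the two routes. We want such choices at many nested scales.

The difficulty is that each coordinate must take part in many exchanges, whereas two lines exchange their vertical order only once. We resolve it by taking many parallel copies of each line, so that a line can have different partners at different horizontal positions.

Fix an integer $h\ge2$, and put $B=8h^2$ and $\tau=1/(8B)$. For each $a\in\{0,1\}^h$ and $\beta\in[B]^{2h}$, take the line $x\mapsto\alpha x+\theta$ with
$$\alpha=\sum_{j=1}^ha_j\tau^j,\qquad\theta=\sum_{l=1}^{2h}\beta_l\tau^l-\frac12\sum_{j=1}^ha_j\tau^{2j}.$$
There are $n_h=2^hB^{2h}=e^{O(h\log h)}$ lines. For $\sigma\in\{0,1\}^h$, order them by their heights at
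$$x_\sigma=\sum_{i=1}^h\sigma_i\tau^i,$$
and call this order $\prec_\sigma$. To describe it, put $s_j=2\sigma_j-1$ and
$$b_l=\beta_l+\sum_{i<i',\ i+i'=l}\sigma_ia_{i'}.\tag{8}$$

**Lemma 5.** The heights at $x_\sigma$ are distinct, and $\prec_\sigma$ is the lexicographic order of the keys
$$(b_1,b_2,s_1a_1;\ \ b_3,b_4,s_2a_2;\ \ \dots;\ \ b_{2h-1},b_{2h},s_ha_h).$$
Moreover, $b_1,\dots,b_{2j}$ depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{j-1}$.

*Proof.* The last claim holds because $i<l/2$ in (8). For the first, expand the height as $\sum_{l=1}^{2h}c_l\tau^l$, where
$$c_l=b_l+\tfrac12s_{l/2}a_{l/2}+\sum_{i>i',\ i+i'=l}\sigma_ia_{i'}\tag{9}$$
and the middle term is absent for odd $l$. The digits $c_l$ lie in $\frac12\mathbb Z\cap[0,2B]$, and $2B\tau/(1-\tau)<\frac12$. So heights compare as their digit strings do lexicographically.

The key determines $a$ and then $\beta$, so distinct pairs $(a,\beta)$ have distinct keys. Suppose two keys first differ in their $j$th triple. For $l\le2j$, the last sum in (9) involves only $a_1,\dots,a_{j-1}$, and so is the same for both lines. The lines therefore share $c_1,\dots,c_{2j-2}$. Up to a common translation, their next two digits are
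$$(b_{2j-1},\ b_{2j}+\tfrac12s_ja_j).$$
The $b_l$ are integers, and the two values of $\frac12s_ja_j$ differ by at most $\frac12$. Hence these pairs are distinct and compare as the triples do. ∎

For $1\le j\le h$, a *level-$j$ block* is a maximal set of lines with common values of $b_1,\dots,b_{2j}$ and $a_1,\dots,a_{j-1}$. The level-$(h+1)$ blocks are singletons. For a block $H$ of level $j\le h$, let $H_0$ and $H_1$ be its subsets with $a_j=0$ and $a_j=1$. Call $H$ *balanced* if $|H_0|=|H_1|$.

**Lemma 6.** For every $\sigma$ and every $j\le h$:

1. The level-$j$ blocks are intervals of $\prec_\sigma$. These blocks and their order depend only on $\sigma_1,\dots,\sigma_{j-1}$.
2. The sets $H_0,H_1$ are unions of level-$(j+1)$ blocks. All of $H_0$ precedes $H_1$ if $\sigma_j=1$, and all of $H_1$ precedes $H_0$ if $\sigma_j=0$.
3. At least half of the lines lie in balanced level-$j$ blocks.

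*Proof.* The first two claims follow from Lemma 5.

For the third, note that the sum in (8) lies in $[0,h]$. Suppose a block has $h<b_l\le B$ for all $l\le2j$. For each choice of $a_j,\dots,a_h$ and $\beta_{2j+1},\dots,\beta_{2h}$, equation (8) then determines $\beta_1,\dots,\beta_{2j}$, and these values lie in $[B]$. So the block contains exactly one line for each such choice, and it is balanced.

A line with $h<\beta_l\le B-h$ for all $l$ lies in a block of this kind. The fraction of such lines is at least $1-2h\cdot2h/B=\frac12$. ∎

We also need the uniform convexity inequality of Ball, Carlen and Lieb [1]: for $1<r\le2$ and $v,v'\in\mathbb R^m$,
$$\tfrac12\big(\|v+v'\|_r^2+\|v-v'\|_r^2\big)\ge\|v\|_r^2+(r-1)\|v'\|_r^2.\tag{10}$$

*Proof of Theorem 3.* Take the largest $h$ with $n_h\le n$, so that $h=\Omega(\log n/\log\log n)$. Index coordinates by the lines. Let $Z$ be spanned by the all-ones vector, the vector of slopes $\alpha$ and the vector of intercepts $\theta$, which are linearly independent. As before, we append zero coordinates and ignore them.

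After translating and rescaling $f$ and the embedding, we may assume that $f$ has limits $0$ and $1$. By (2), the closure of $f(Z)$ contains $\mathbf 1[t-\alpha x_\sigma-\theta>0]$ for all $t$ and $\sigma$. These are the indicators of the initial segments of the orders $\prec_\sigma$. A $D$-embedding $F$ extends by continuity to the closure. Identifying sets with their indicators, any two initial segments therefore satisfy
$$|U\triangle U'|/D\le\|F(U)-F(U')\|_1\le|U\triangle U'|.\tag{11}$$

Pad the target with zeros, if necessary, so that $m\ge3$. Put $r=1+1/\ln m$. Then $\|v\|_1/e\le\|v\|_r\le\|v\|_1$ on $\mathbb R^m$.

For a nonempty interval $I$ of $\prec_\sigma$, let $U$ be the set of lines preceding it, and define
$$g_\sigma(I)=\frac{F(U\cup I)-F(U)}{|I|}.$$
By (11), $\|g_\sigma(I)\|_r\le1$. With $\sigma$ uniform in $\{0,1\}^h$, put
$$E_j=\mathbb E_\sigma\sum_{H\text{ of level }j}\frac{|H|}{n_h}\,\|g_\sigma(H)\|_r^2\ \in[0,1].$$
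If $I$ is divided into subintervals, $g_\sigma(I)$ is the average of their values, weighted by size. By convexity, subdividing an interval never decreases a sum of this form.

Fix $j\le h$ and $\sigma_1,\dots,\sigma_{j-1}$, and consider a balanced level-$j$ block $H$. By Lemma 6, its set of predecessors $U$ and the vector $v=g_\sigma(H)$ are now fixed. For $i\in\{0,1\}$, the set $U\cup H_i$ is an initial segment for one of the two values of $\sigma_j$. Put
$$v_i=\frac{F(U\cup H_i)-F(U)}{|H|/2}-v.$$
When $H_i$ comes first, the values of $g_\sigma$ on the two halves of $H$ are $v+v_i$ and $v-v_i$.

The sets $U\cup H_0$ and $U\cup H_1$ are at distance $|H|$. By (11), $\|v_0-v_1\|_r\ge2/(eD)$, and hence
$$\tfrac12\big(\|v_0\|_r^2+\|v_1\|_r^2\big)\ge(eD)^{-2}.$$
By (10), splitting $H$ into its halves increases the sum by at least $\frac{|H|}{n_h}(r-1)(eD)^{-2}$ on average over $\sigma_j$. Further subdivision into level-$(j+1)$ blocks cannot decrease it. Balanced blocks contain at least half of the lines, so
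$$E_{j+1}\ge E_j+\frac1{2e^2D^2\ln m}.$$
Summing over $j=1,\dots,h$ gives $\ln m\ge h/(2e^2D^2)$. The factor $\frac13$ in the theorem accounts for the padding of the target. ∎

The proof uses only distances that are at least one. For the Sigmoid, it therefore also rules out embeddings with an additional additive error of up to $1/(2D)$, after a change in the constant $c$.

## 5 Application: Compressed Sensing from Generative Models

A signal rarely lies exactly in the range $S$ of a generative model, so a recovery guarantee should degrade with its distance from $S$. The Euclidean guarantee of [4] has this form, and holds with high probability for each fixed signal. We consider a guarantee that holds for all signals at once.

A matrix $A\in\mathbb R^{m\times n}$ and a decoder $\Delta:\mathbb R^m\to\mathbb R^n$ give *uniform $\ell_1/\ell_1$ recovery with factor $\Lambda$* for $S$ if
$$\|x-\Delta(Ax)\|_1\le\Lambda\inf_{y\in S}\|x-y\|_1\qquad\text{for all }x\in\mathbb R^n.\tag{12}$$
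Both $A$ and $\Delta$ may depend on $S$, and we place no limit on computation.

### 5.1 Our Results

The link between (12) and lower bounds on $\|A(y-y')\|$ is due to Cohen, Dahmen and DeVore [11] for sparse vectors, and to Bourrier et al. [6] for general sets. Combined with Theorems 1 and 2, it gives the following.

**Theorem 4 (Uniform Recovery).** Fix $k=d+1\ge3$, and let $f$ be a fast soft step or the Gaussian.

1. For each fixed $L$ and every $k$-dimensional $Z$, recovery for $f(Z)$ with factor $3L+1$ is possible from $O(n^{\gamma_L}\log n)$ measurements.
2. For all large $n$ there is a $k$-dimensional $Z$ for which recovery with factor $\Lambda$ requires $\Omega\big(n^{1-1/(k-1)}/(\Lambda+1)^k\big)$ measurements.

*Proof.* For the first part, let $A$ be the matrix of Theorem 1 with $\epsilon=\frac12$, so that $D=3L/2$. Let $\hat x=\Delta(Ax)$ minimize $\|Ay-Ax\|_1$ over $y$ in the closure of $f(Z)$. A minimizer exists because $A$ is a $D$-embedding of this closed set. For every $y\in f(Z)$,
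$$\|\hat x-y\|_1\le D\|A(\hat x-y)\|_1\le2D\|A(x-y)\|_1\le2D\|x-y\|_1.$$
The triangle inequality gives (12) with $\Lambda=2D+1$.

For the second part, give the range of $A$ the quotient norm $\|b\|=\min\{\|z\|_1:Az=b\}$. Then $\|Az\|\le\|z\|_1$ for all $z$. Let $y,y'\in f(Z)$, and suppose $Az=A(y-y')$. By (12), $\Delta(Ay)=y$. The signal $y'+z$ has the same measurements as $y$, so (12) also gives
$$\|y'+z-y\|_1\le\Lambda\|z\|_1.$$
Minimizing over $z$ yields $\|y-y'\|_1\le(\Lambda+1)\|A(y-y')\|$. Thus $A$ is a linear $(\Lambda+1)$-embedding into a normed space of dimension at most $m$, and Theorem 2(a) applies. ∎

The first part holds equally for all monotone $f$. With Theorem 2(b), the second argument shows that a ReLU model with six inputs can require $\Omega(\sqrt n)$ measurements for any constant factor.

### 5.2 Conclusions and Future Work

Among the $\ell_p$ norms with finite $p$, linear embeddings of $f(Z)$ into logarithmic dimension are special to $p=2$ for the activation functions considered here. Three gaps remain.

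First, our exponents match only in $\ell_1$, and only for fast soft steps and the Gaussian. For rectifiers, ArcTan and SoftSign, the $\ell_1$ exponent lies between $1-O(1/\sqrt k)$ and $1-\frac1{k-1}$. For $p\ne1,2$ we have proved only lower bounds.

Second, we do not know whether the $\log\log n$ in Theorem 3 can be removed. It arises because each digit $\beta_l$ needs a range large enough to absorb the sum in (8).

Third, Theorem 3 uses saturation on both sides. Whether ReLU images of subspaces of fixed dimension admit nonlinear $\ell_1$ embeddings of constant distortion and polylogarithmic dimension is left open.
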